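# Nearly Optimal Coresets for Bayesian Logistic Regression on a Ball in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset allows posterior inference to run on a small weighted subset in place of the full dataset. Huggins, Campbell and Broderick constructed coresets that approximate the logistic log-likelihood within a factor $1\pm\varepsilon$ on a parameter ball of radius $R$. Their size bound is proportional to $\varepsilon^{-2}$ and can be exponential in $R$. For covariates in the unit ball of $\mathbb R^D$, with $D\ge2$ fixed, $R\ge2$ and $\varepsilon\le1/2$, we determine the optimal worst-case size as a function of $R$, $\varepsilon$ and the number $N$ of observations, up to factors polylogarithmic in $R/\varepsilon$. Up to such factors, the worst case over all $N$ is
$$\min\big\{R^{D/2}\varepsilon^{-(D-2)/(D+2)},\ R^{D-1}\big\}.$$
No regularizer is needed, and the data may be separable. The construction takes expected time $O(N)+(R/\varepsilon)^{O(D)}$. The hidden factors depend on $D$, and necessarily so: in high dimension, order $e^{R/2}$ points can be required, and this exponential rate is sharp.

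## 1. Introduction

Most algorithms for Bayesian inference evaluate the log-likelihood many times, and each evaluation reads the whole dataset. One way to reduce this cost is to compress the data once into a small weighted subset, or *coreset*, with nearly the same log-likelihood. The cost of each evaluation is then governed by the size of the coreset, so it is important to know how small a coreset can be.

Huggins, Campbell and Broderick [8] introduced this approach for logistic regression with parameters in a ball of radius $R$ in $\mathbb R^D$. Their main theorem gives relative error $\varepsilon$, with constant probability, using $O(\varepsilon^{-2}D\,\bar m_N\log\bar m_N)$ sampled points. Here $\bar m_N$ is a mean sensitivity bound computed from a $k$-clustering. It is small for tightly clustered data. For data spread over the unit ball it is at least of order $R^D$ for every clustering, and it is exponential in $R$ when $k$ is bounded (Remark 3.3).

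Later work has mostly changed the assumptions or the guarantee. Munteanu et al. [15] ruled out small coresets for unrestricted parameters and introduced a measure $\mu$ of how nearly separable the data are. Sampling bounds in terms of $\mu$ have reached $\tilde O(\mu D/\varepsilon^2)$ [14], but $\mu$ is infinite for separable data. With a regularizer, small coresets always exist [19], and nearly optimal dimension-free sampling bounds are known [1]. There the error is measured against the loss plus the penalty, which can be exponentially larger than the loss itself. Discrepancy methods improve on $\varepsilon^{-2}$ for additive error [9]. In fixed dimension they give nearly tight bounds for sums of absolute values and for additive approximation of the hinge loss [3, 12, 10]. Polynomial approximations of the logistic likelihood are studied in [7]. None of these results determines the coreset size in the original problem of [8].

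We solve that problem in every fixed dimension $D\ge2$, for covariates of norm at most one, up to factors polylogarithmic in $R/\varepsilon$. Up to such factors, $R^{D/2}\varepsilon^{-(D-2)/(D+2)}$ points always suffice, and so do $R^{D-1}$. In particular, the exponent of $1/\varepsilon$ drops from two to less than one. We also find how the answer improves when $N$ is limited, and we prove matching lower bounds throughout. The main step is a bound on the singular values of the loss matrix that holds under arbitrary rescaling of its rows and columns. The results are theoretical, and the algorithm is polynomial only for fixed $D$. Proofs appear in the Appendix.

## 2. Problem Setting

The data are $(X_n,Y_n)\in\mathbb R^D\times\{-1,1\}$ for $n=1,\dots,N$. Write $|\cdot|$ for the Euclidean norm and $\mathbb B_R$ for the centered ball of radius $R$. We assume $|X_n|\le1$. For general data, replace $R$ by $R\max_n|X_n|$. With $z_n=-Y_nX_n$ and $f(s)=\ln(1+e^s)$, the negative log-likelihood is
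$$F(\theta)=\sum_n w_nf(\theta\cdot z_n),$$
where $w_n=1$ unless the data are weighted. Weights $\gamma_n\ge0$ form an *$\varepsilon$-coreset* if
$$\Big|\sum_n\gamma_nf(\theta\cdot z_n)-F(\theta)\Big|\le\varepsilon F(\theta)\qquad\text{for all }\theta\in\mathbb B_R. \tag{2.1}$$
Its size is the number of nonzero $\gamma_n$. Let $M_D(R,\varepsilon,N)$ be the least $M$ such that every dataset with at most $N$ observations has an $\varepsilon$-coreset of size at most $M$.

For a prior supported on $\mathbb B_R$, (2.1) preserves the log marginal likelihood to relative error $\varepsilon$ [8]. Moreover $F\le N(R+1)$, so the choice $\varepsilon=\eta/(N(R+1))$ preserves the posterior density pointwise within a factor $e^{\pm2\eta}$.

Throughout, $D\ge2$, $R\ge2$, $0<\varepsilon\le1/2$ and $N\ge3$. Except in Section 3.3 and Appendix D, the constants $c,C>0$ and those in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $D$.

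## 3. Coresets for Logistic Regression

### 3.1. Coreset Construction

For $\Lambda\ge1$, put $T=\min\{R,\varepsilon^{-2/(D+2)}\}$ and define $\Psi(R,\varepsilon,\Lambda)=\Psi_1+\Psi_2$, where
$$\Psi_1=R^{(D-1)/2}\min\{R,\Lambda\}^{1/2},\qquad \Psi_2=R^{(D-2)/2}\,T^{D/2}\min\{R/T,\Lambda\}.$$
The first term comes from the exponential tail of $f$. The second comes from the bend between this tail and the linear part of $f$. Both are nondecreasing in $R$, $T$ and $\Lambda$, and both are constant in $\Lambda$ for $\Lambda\ge R$.

Consider the matrix with entries $w_nf(\theta\cdot z_n)/F(\theta)$, which records the share of each point in the loss at each $\theta$. If its rows lie near a low-dimensional subspace, we can move the weights orthogonally to that subspace until many of them vanish. The difficulty is that $F(\theta)$ can vary by a factor exponential in $R$. The next lemma therefore allows arbitrary row scalings.

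**Lemma 3.1.** *Let $K$ be an $m_1\times m_2$ matrix with entries $K(\theta,z)=\alpha_\theta f(\theta\cdot z)\beta_z$, where $\theta\in\mathbb B_R$, $z\in\mathbb B_1$ and $\alpha_\theta,\beta_z>0$. Suppose that $\|K\|\le1$ in operator norm and that $\max\beta/\min\beta\le e^\Lambda$ with $\Lambda\ge1$. Let $0<\delta\le1/2$ and $L=\ln(Rm_1m_2/\delta)$. Then $K$ is within $\delta$, in operator norm, of a matrix of rank at most $CL^C\Psi(R,\delta,\Lambda)$.*

Algorithm 1 combines this lemma with the partial coloring theorem of Lovett and Meka [11]. Repeated reweighting by partial colorings is an established way to sparsify; see, for example, [17].

---

**Algorithm 1.** Input: data, $R$, $\varepsilon$.

1. Partition space into cubes of diameter $\varepsilon/(20R)$. In each occupied cube, keep one data point and give it the total weight of the cube.
2. Choose an $(\varepsilon/20)$-net $\Theta_0\subset\mathbb B_R$ of size $O((R/\varepsilon)^D)$. Set $\delta=c\varepsilon/\ln^2(R/\varepsilon)$.
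3. While the number $m$ of points exceeds $C\Psi(R,\varepsilon,\ln N)\ln^C(R/\varepsilon)$:
   - Form $A(\theta,n)=w_nf(\theta\cdot z_n)/F(\theta)$ for $\theta\in\Theta_0$, using the current weights.
   - Use Lemma B.2 to find $x\in[-1,1]^m$ with $\|Ax\|_\infty\lesssim\delta\ln(R/\varepsilon)$ and with $1+x_n\le\delta$ for at least $m/4$ indices.
   - Delete the points with $1+x_n\le\delta$, and replace each other weight $w_n$ by $(1+x_n)w_n$.
4. Return the remaining weighted points.

---

Running times count operations on real numbers. We allow floor, exponential and logarithm at unit cost, and singular value decompositions at polynomial cost.

**Theorem 3.2.** *Fix $D\ge2$. For every dataset with $|X_n|\le1$, Algorithm 1 returns an $\varepsilon$-coreset on $\mathbb B_R$ of size at most*
$$C\,\Psi(R,\varepsilon,\ln N)\,\ln^C(R/\varepsilon)$$
*in expected time $O(N)+(R/\varepsilon)^{O(D)}$. For data with arbitrary positive weights, the same holds with $\ln N$ replaced by $R$ in both the algorithm and the bound.*

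**Remark 3.3.** The quantity $\bar m_N$ of [8] is the mean of numbers $m_n$ that satisfy
$$N/m_n\le1+\sum_i|G_i|e^{-R|c_i-z_n|},$$
where $G_i$ are the clusters and $c_i$ their means. If the $z_n$ form a sufficiently fine grid in $\mathbb B_1$, the right side averages to $O(NR^{-D})$. Hence $\bar m_N\gtrsim R^D$ for every clustering, and the size bound of [8] is at least of order $R^D/\varepsilon^2$. If $k$ is bounded, half the points are at distance $\Omega(1)$ from every $c_i$, and $\bar m_N=e^{\Omega(R)}$.

On data where $\bar m_N$ is small, one can run Algorithm 1 on the output of [8], using accuracy $\varepsilon/3$ in both stages. This achieves the smaller of the two size bounds, up to a constant.

### 3.2. Coreset Size Lower Bounds

Each term of $\Psi$ is forced by its own family of datasets. Integer weights below represent repeated observations. All statements in this section remain true if the $\gamma_n$ may be negative.

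In the first family, each point carries almost all the loss for some parameter.

**Proposition 3.4.** *For integers $1\le Q\le P\le c\sqrt R$, there are $P^{D-1}Q$ points in $\mathbb B_1$, with positive integer weights at most $e^{C(Q-1)^2}$, such that every $\frac12$-coreset of any subset retains that whole subset.*

The second family consists of small grids arranged on nested paraboloids.

**Proposition 3.5.** *Let $t,P,Q$ be positive integers with $C\le t\le c\varepsilon^{-2/(D+2)}$, $tP^2\le cR$ and $Q\le P^2$. There are $P^{D-2}Q$ groups of $n\asymp t^{D-1}$ points each in $\mathbb B_1$, with positive integer weights at most $t^{(D+1)(Q-1)}$, such that every $\varepsilon$-coreset of any union of groups retains at least half of its points.*

Points in convex position also underlie the lower bounds in [8, 15, 19], and layered configurations appear in [2]. The Fourier argument for a single grid is a version of the harmonic analysis in [3, 10].

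**Theorem 3.6.** *For fixed $D\ge2$,*
$$M_D(R,\varepsilon,N)\gtrsim\frac{\min\{N,\Psi(R,\varepsilon,\ln N)\}}{\ln R}.$$
*If $N\ge e^R$, then $M_D(R,\varepsilon,N)\gtrsim\Psi(R,\varepsilon,R)$.*

Together, Theorems 3.2 and 3.6 give the following.

**Corollary 3.7.** *Fix $D\ge2$, and let $\tilde\Theta$ hide factors polylogarithmic in $R/\varepsilon$. Then*
$$M_D(R,\varepsilon,N)=\tilde\Theta\big(\min\{N,\Psi(R,\varepsilon,\ln N)\}\big).$$
*In particular,*
$$\sup_NM_D(R,\varepsilon,N)=\tilde\Theta\big(\min\{R^{D/2}\varepsilon^{-(D-2)/(D+2)},\,R^{D-1}\}\big).$$
*If $N$ is at most a fixed power of $R/\varepsilon$, then*
$$M_D(R,\varepsilon,N)=\tilde\Theta\big(\min\{N,\ R^{D-1},\ R^{(D-1)/2}+R^{(D-2)/2}\varepsilon^{-D/(D+2)}\}\big).$$

### 3.3. Coreset Size in High Dimensions

No bound can be polynomial in $R$ and $D$ simultaneously. The next result identifies the exponential rate.

**Proposition 3.8.** *There is an absolute constant $C$ such that, for all $D$ and $N$,*
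$$M_D(R,\varepsilon,N)\le CDR^2e^{R/2}\varepsilon^{-2}\ln(R/\varepsilon).$$
*If $D\ge5R^3$ and $N\ge e^{R/2}$, then $M_D(R,\varepsilon,N)\ge e^{R/2}/25$.*

### 3.4. Streaming and Parallel Settings

Only step 1 of Algorithm 1 reads the data. It maintains one representative and one counter for each of $O((R/\varepsilon)^D)$ cubes, so it needs a single pass. Tables built on different machines can be combined by adding counters. The size and accuracy in Theorem 3.2 therefore hold unchanged in both settings.

## Appendix A. Low-Rank Approximation

We use the elementary bounds
$$\max\{s,0\}\le f(s)\le\min\{e^s,1+|s|\},\qquad f(s)\ge e^s/2\ \ (s\le0),\qquad f(s)\le e^{|s-s'|}f(s'). \tag{A.1}$$
The last one, also used in [8], follows from $0<f'\le f$. We also use that the matrix $(p(\theta\cdot z))$ has rank at most $(k+1)^D$ when $p$ is a polynomial of degree $k$.

To prove Lemma 3.1, we split $f$ into dyadic pieces and split the matrix into tiles on which each piece has low rank. The tiles follow the parabolic scaling used for Fourier integral operators [18], whose low-rank blocks are exploited in [4]. We then use $\|K\|\le1$ to show that few tiles matter. The counting arguments adapt Minty's parametrization of monotone sets [13] and the outer parallel body used in polytope approximation [6].

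### A.1. Polynomial pieces

Fix an even Gevrey cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi^{(k)}|\le C^{k+1}(k!)^2$. The *central piece* of $f$ is $f\chi$, and its scale is $S=1$. For $S=2,4,8,\dots$, the *positive* and *negative pieces* of scale $S$ are
$$f(s)\,[\chi(s/S)-\chi(2s/S)]\,\mathbf 1\{\pm s>0\}.$$
They are supported in $S/2\le\pm s\le2S$. The pieces sum to $f$, and each is at most $f$ in absolute value.

**Lemma A.1.** *Let $g$ be a piece of scale $S$ and let $\ell\ge1$. On $[-9S,9S]$, the function $g/S$ is within $e^{-\ell}$ of a polynomial of degree $O(\ell^2)$. If $g$ is a negative piece, so is $e^{-s}g(s)$.*

*Proof.* The function $f$ is holomorphic for $|s|<\pi$. On $\operatorname{Re}s\le-1/2$, the function $e^{-s}f(s)$ is holomorphic and bounded. On $\operatorname{Re}s\ge1/2$ we have $f(s)=s+f(-s)=O(|s|)$.

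Let $G$ be either function in the statement, with its argument rescaled to $[-1,1]$. Cauchy's estimates and the Leibniz rule give $|G^{(k)}|\le C^{k+1}(k!)^2$, uniformly in $S$. By Jackson's theorem [5], for $n\ge2k$ some polynomial of degree $n$ approximates $G$ within $(C/n)^k\|G^{(k)}\|_\infty$. Take $k=\lceil\ell\rceil$ and let $n$ be a large multiple of $k^2$. ∎

### A.2. The exponential kernel

**Lemma A.2.** *Let $E(\theta,z)=\alpha_\theta e^{\theta\cdot z}\beta_z$ be a finite matrix with $\theta,z\in\mathbb R^D$, positive $\alpha,\beta$ and entries at most $1$. Suppose that $|\theta\cdot z|\le S$ for all entries and that $\max\beta/\min\beta\le e^\Lambda$, where $S,\Lambda\ge1$. For $\ell\ge\ln(3S)$, the matrix $E$ is entrywise within $e^{-\ell}$ of a matrix of rank $O(\ell^CS^{(D-1)/2}\min\{S,\Lambda\}^{1/2})$.*

*Proof.* Among the vectors $z$, choose a basis of their span with maximal volume. Replace each $z$ by its coordinates in this basis, and each $\theta$ by its inner products with the basis vectors, padding with zeros. Inner products are unchanged, and now $\|z\|_\infty\le1$ and $\|\theta\|_\infty\le S$. Call an entry *large* if it is at least $e^{-\ell}$.

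*Step 1: rank $O(\ell^{3D/2}S^{D/2})$ suffices for all $S,\ell\ge1$ and all $\beta$.* Rescale so that both families have sup norm at most $\sqrt S$, and partition each by unit lattice cubes. For two large entries $(\theta,z)$ and $(\theta',z')$,
$$e^{-(\theta-\theta')\cdot(z-z')}=\frac{E(\theta,z')E(\theta',z)}{E(\theta,z)E(\theta',z')}\le e^{2\ell}.$$
Consequently
$$|\theta-\theta'|^2+|z-z'|^2\le|(\theta+z)-(\theta'+z')|^2+4\ell.$$

Label a pair of cubes by its lower corners $(p,q)$. For each of the $O(S^{D/2})$ values of $p+q$, only $O(\ell^{D/2})$ pairs contain a large entry. Replace all other blocks by zero. On a retained block, $e^{\theta\cdot z}$ equals $e^{(\theta-p)\cdot(z-q)}$ up to row and column factors. This exponent lies in $[0,D]$, so a Taylor polynomial of degree $O(\ell)$ gives relative error $e^{-\ell}$ with rank $O(\ell^D)$.

*Step 2.* Put $\lambda=\Lambda+\ell\le2\ell\Lambda$. If $\lambda\ge S$, Step 1 proves the lemma, so assume $\lambda<S$. Step 1 handles the rows with $|\theta|\le\lambda$ with rank $O(\ell^{3D/2}\lambda^{D/2})$. Split the other rows into $O(\ell)$ shells $r<|\theta|\le2r$, with $\lambda\le r\lesssim S$.

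Fix a shell, and put $\kappa=\sqrt{\lambda/r}$ and $u=\theta/|\theta|$. If $(\theta,z)$ is large, comparison with the other entries of its row gives
$$u\cdot(z'-z)\le\kappa^2\qquad\text{for every column }z'. \tag{A.2}$$
Partition the vectors $u$ and $z$ by cubes of side $\kappa$. By (A.2), two large entries satisfy $(u-u')\cdot(z-z')\ge-2\kappa^2$. As in Step 1, each sum of corners accounts for $O(1)$ pairs of cubes containing a large entry.

By (A.2) again, $u+z$ is within $\kappa^2$ of the boundary of $\operatorname{conv}\{z'\}+\mathbb B_1$. This boundary is a 1-Lipschitz image of a sphere of bounded radius, so $O(\kappa^{1-D})$ balls of radius $\kappa$ cover it. Hence $O(\kappa^{1-D})$ pairs of cubes contain a large entry.

In such a pair, fix a large entry $(\theta_0,z_0)$, and replace by zero the columns with no large entry in the pair. Each remaining column $z$ has a large entry $(\theta,z)$, so
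$$u\cdot(z-z_0)\ge-\kappa^2,\qquad u_0\cdot(z-z_0)\le\kappa^2.$$
For any row $\theta'$ of the pair, $u'\cdot(z-z_0)$ differs from both of these inner products by $O(\kappa^2)$. Thus $|\theta'\cdot(z-z_0)|\lesssim\lambda$. Absorb $e^{\theta'\cdot z_0}$ into the row factor and apply Step 1 with $O(\lambda)$ in place of $S$. The total rank is $O(\ell^C(S/\lambda)^{(D-1)/2}\lambda^{D/2})$, as required. ∎

### A.3. Nearly orthogonal pairs

For pairs $x=(u,v)$ and $x'=(u',v')$ of unit vectors, write $\Delta u=u'-u$ and $\Delta v=v'-v$, and set
$$d(x,x')=\max\{|\Delta u|^2,\ |\Delta v|^2,\ |\Delta u\cdot v|,\ |u\cdot\Delta v|\}.$$
Direct expansion gives
$$d(x,x'')\le4\max\{d(x,x'),d(x',x'')\},\qquad |u'\cdot v'-u\cdot v|\le3d(x,x'). \tag{A.3}$$
The *box* $\mathcal B(x,H)=\{x':d(x,x')\le H\}$ is a product set, which we write as $U(x,H)\times V(x,H)$. At a given scale $H$, write $x\to x'$ if
$$u\cdot v'\le11H+\sqrt H\,(|\Delta u|+|\Delta v|).$$

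**Lemma A.3.** *Let $0<H\le1$, and let $\mathcal X$ be a finite set of pairs with $|u\cdot v|\le1000H$.*

*(a) If every two members satisfy $x\to x'$ or $x'\to x$, then $O(H^{-D/2})$ boxes $\mathcal B(x,H/8)$ with $x\in\mathcal X$ cover $\mathcal X$.*

*(b) If every two members satisfy both relations, then $O(H^{-(D-2)/2})$ such boxes suffice.*

*Proof.* Choose centers $x_1,x_2,\dots$ greedily, each outside the earlier boxes. Any box $\mathcal B(x,CH)$ contains $O(1)$ centers. Indeed, the map
$$x'\mapsto\big(\Delta u/\sqrt H,\ \Delta v/\sqrt H,\ \Delta u\cdot v/H,\ u\cdot\Delta v/H\big)$$
is bounded on this box, and two pairs with sufficiently close images are at $d$-distance at most $H/8$.

Put $p=u+v$ and $q=u-v$. Then $p\cdot q=0$, and both $|p|^2$ and $|q|^2$ equal $2+O(H)$. The two numbers $u\cdot v'$ and $u'\cdot v$ are
$$\frac{u\cdot v+u'\cdot v'}2+\frac{|\Delta q|^2-|\Delta p|^2}8\pm\frac\omega4,\qquad \omega=|(q+q')\cdot\Delta p|. \tag{A.4}$$
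In particular, $d(x,x')\lesssim H+|\Delta p|^2+|\Delta q|^2+\omega$.

(a) The hypothesis bounds the smaller number in (A.4). Since $|\Delta u|+|\Delta v|\le|\Delta p|+|\Delta q|$, it gives
$$|\Delta q|^2\lesssim H+|\Delta p|^2+\omega.$$
Associate with $x_i$ the set
$$E_i=\{\xi\in\mathbb R^D:|\xi-p_i|\le\sqrt H,\ |q_i\cdot(\xi-p_i)|\le H\}.$$
If $E_i$ meets $E_j$, then $|\Delta p|\le2\sqrt H$ and $\omega\le4H+2\sqrt H|\Delta q|$. It follows that $|\Delta q|^2+\omega\lesssim H$, so $d(x_i,x_j)\lesssim H$. The sets $E_i$ therefore have bounded overlap.

Each $E_i$ has volume $\gtrsim H^{(D+1)/2}$. All of them lie within $O(\sqrt H)$ of the sphere of radius $\sqrt2$, a region of volume $O(\sqrt H)$. So there are $O(H^{-D/2})$ centers.

(b) By (a), we may assume that $H$ is less than a small constant. The hypothesis now bounds the larger number in (A.4), so
$$|\Delta q|^2+\omega\lesssim H+|\Delta p|^2. \tag{A.5}$$
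Split the centers into $O(1)$ classes in which the vectors $p$ have diameter at most a small constant $r$. Fix a member $(p_*,q_*)$ of a class. By (A.5), every member has $|q-q_*|\lesssim r+\sqrt H$. For any two members, (A.5) and $|(p+p')\cdot\Delta p|\lesssim H$ give
$$|p_*\cdot\Delta p|+|q_*\cdot\Delta p|\lesssim H+(r+\sqrt H)|\Delta p|.$$
Let $\Pi$ be the orthogonal projection onto $\{p_*,q_*\}^\perp$. For small $r$ and $H$, we obtain $|\Delta p|\le2|\Pi\Delta p|+CH$. Centers whose projections lie in one cube of side $\sqrt H$ are thus at $d$-distance $O(H)$, so there are $O(1)$ of them. Since $\Pi$ has rank $D-2$, there are $O(H^{-(D-2)/2})$ such cubes. ∎

We next define tiles at a scale $h\le1$. Partition the unit sphere into *cells* using a grid of cubes of diameter $\sqrt h$, and mark one point in each cell. Given an ordered pair of cells with marks $u_0,v_0$, split the first according to $\lfloor u\cdot v_0/h\rfloor$ and the second according to $\lfloor u_0\cdot v/h\rfloor$. The products $B=U_B\times V_B$ of the resulting parts are the *tiles*.

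The tiles partition all pairs of unit vectors, and $d\le2h$ within each tile. Call a tile *near* if $|u\cdot v|\le1000h$ throughout it.

**Lemma A.4.** *Let $h\le H\le1$ and $t=H/h$, and let $x=(u,v)$ satisfy $|u\cdot v|\le1000H$. Then $O(t^{D-1})$ near tiles meet $\mathcal B(x,H)$. Any unit vector belongs to $U_B$ for $O(t^{(D-2)/2})$ of these tiles, and likewise to $V_B$.*

*Proof.* For $r,s\ge\sqrt h$, the part of a spherical cap of radius $r$ within distance $s$ of an equator meets $O((r/\sqrt h)^{D-2}s/\sqrt h)$ cells. We specify a tile in four steps.

1. The first cell meets $U(x,H)$, so it has $O(t^{(D-2)/2}(1+H/\sqrt h))$ possible values.
2. The second cell contains some $v'$ with $|v'-v|\le\sqrt H$ and $|u_0\cdot v'|\lesssim\sqrt h$. It has $O(t^{(D-2)/2})$ possible values.
3. The function $u'\mapsto u'\cdot v_0$ varies by at most $\sqrt h$ on the first cell. It varies by $O(H)$ on $U(x,H)$, because $|v_0-v|\le2\sqrt H$. So the first integer index has $O(\min\{H,\sqrt h\}/h)$ possible values.
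4. On a near tile, $u'\cdot v_0+u_0\cdot v'=u_0\cdot v_0+O(h)$. So the second index has $O(1)$ possible values.

The product is $O(t^{D-1})$. Prescribing a vector in $U_B$ removes the choices in steps 1 and 3. The claim for $V_B$ is symmetric. ∎

### A.4. Proof of Lemma 3.1

All entries of $K$ are at most $1$.

**Decomposition.** Let $J=\lceil\log_2R\rceil$. Split the rows into the shells $R2^{-i-1}<|\theta|\le R2^{-i}$ for $0\le i<J$, and the remaining ball, which has index $i=J$. Split the columns in the same way using the radii $2^{-j}$. In block $(i,j)$ we have $|\theta\cdot z|\le\rho:=R2^{-i-j}$. If $\rho>1$, then $i,j<J$, and so $\rho/4<|\theta||z|\le\rho$.

Within each block, split $f$ into pieces. Apart from the central piece, only scales $S\le2\rho$ contribute. This writes $K$ as a sum of $O(L^3)$ matrices, each with entries $\alpha_\theta g(\theta\cdot z)\beta_z$ on one block. Put $\delta'=c\delta/L^3$. It suffices to approximate each summand within $2\delta'$ by a matrix of rank $O(L^C\Psi)$, where $\Psi=\Psi(R,\delta,\Lambda)$. Choose $\eta=e^{-CL}$ so small that the entrywise errors $O(\eta)$ below have operator norm at most $\delta'$.

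If $\rho\le1$, then $\alpha_\theta\beta_z\le1/f(-1)$, and Lemma A.1 gives rank $O(L^{2D})$. So fix a block with $\rho>1$ and a piece $g$ of scale $S$.

Use tiles at scale $h=S/(100\rho)$, and place the entry $(\theta,z)$ at the pair $(\theta/|\theta|,z/|z|)$. Call a tile *used* if it contains an entry with $g(\theta\cdot z)\ne0$. Such an entry has $|u\cdot v|\le800h$. For a positive or negative piece it also has $\pm u\cdot v\ge50h$. By (A.3), $u\cdot v$ varies by at most $6h$ on a tile. Hence every used tile is near, and all its entries satisfy
$$|\theta\cdot z|\le9S,\qquad\text{and}\qquad \pm\theta\cdot z\ge S/10\ \text{ for a positive or negative piece.} \tag{A.6}$$
Set $S_0=20\ln(2/\eta)=O(L)$.

**Case 1: $g$ is a negative piece and $S>S_0$.** Call a used tile *active* if it contains an entry of $K$ that is at least $\eta$. Replace the other tiles by zero, and select one such entry in each active tile.

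Let $(\theta,z)$ and $(\theta',z')$ be selected entries with $\beta_z/\beta_{z'}\le e^{S/20}$. Since $K(\theta,z')\le1\le K(\theta,z)/\eta$,
$$f(\theta\cdot z')\le\eta^{-1}e^{S/20}e^{-S/10}\le\tfrac12<f(0).$$
Thus $\theta\cdot z'<0$, and the corresponding pairs satisfy $x\to x'$ at scale $h$.

For any two selected entries, this applies in at least one order. It applies in both orders within each of $O(1+\Lambda/S)$ classes determined by $\ln\beta_z$. Lemmas A.3 and A.4, with $H=h$, bound the number of active tiles by
$$O\big((R/S)^{(D-2)/2}\min\{R/S,\ 1+\Lambda/S\}\big).$$

On an active tile, $\alpha_\theta e^{\theta\cdot z}\beta_z\le2$ by (A.1). Apply Lemma A.2 to half of this matrix, approximate $e^{-s}g(s)$ by Lemma A.1, and multiply the approximations entrywise. This gives error $O(\eta)$ and rank $O(L^CS^{(D-1)/2}\min\{S,\Lambda\}^{1/2})$ on the tile.

If $\Lambda\le S$, the total rank is $O(L^CR^{(D-2)/2}\sqrt{S\Lambda})$. If $\Lambda>S$, it is $O(L^CR^{(D-2)/2}\min\{R,\Lambda\})$. Since $S\le2R$, both are $O(L^C\Psi_1)$.

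**Case 2: all other pieces.** On used tiles, (A.6) gives $\theta\cdot z\ge-9S_0$, so $\alpha_\theta\beta_z\le1/f(\theta\cdot z)\le e^{O(L)}$. By Lemma A.1, we may replace $g$ on these tiles by a polynomial of degree $O(L^2)$ with values $O(S)$, at entrywise cost $\eta$.

For sets $U,V$ of unit vectors, let $a(U)$ be the sum of $\alpha_\theta^2$ over the rows of the block with direction in $U$. Define $b(V)$ in the same way from $\beta_z^2$. The approximating matrix $K_B$ on a used tile $B$ has rank $O(L^{2D})$. Its nuclear norm, the sum of its singular values, is at most the square root of its rank times its Frobenius norm. Therefore
$$\|K_B\|_*\lesssim L^D\rho h\sqrt{a(U_B)b(V_B)}. \tag{A.7}$$

*Heavy pairs.* Choose a pair $x_B$ in each used tile. For $h\le H\le1$, call a chosen pair $x$ *$H$-heavy* if
$$\rho H\sqrt{a(U(x,H))\,b(V(x,H))}\ge1.$$
We claim that any set of $H$-heavy pairs is covered by $O(L\nu(H))$ boxes $\mathcal B(x,H/8)$ centered in that set, where
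$$\nu(H)=H^{-(D-2)/2}\min\{1/H,\Lambda\}.$$

To see this, let $x,x'$ be $H$-heavy with $b(V(x',H))\ge b(V(x,H))/4$. Put $U=U(x,H)$ and $V'=V(x',H)$, so that $\rho H\sqrt{a(U)b(V')}\ge1/2$. For $\tilde u\in U$ and $\tilde v\in V'$, expansion gives
$$|\tilde u\cdot\tilde v-u\cdot v'|\le3H+\sqrt H(|\Delta u|+|\Delta v|).$$
If $x\to x'$ failed, we would have $\tilde u\cdot\tilde v>8H$ throughout $U\times V'$, and hence $f(\theta\cdot z)>2\rho H$ on that submatrix. Testing $\|K\|\le1$ on the restrictions of $\alpha$ and $\beta$ to this submatrix would give $2\rho H\sqrt{a(U)b(V')}<1$, a contradiction. So $x\to x'$.

Lemma A.3(a) therefore applies to the whole set. The values $b(V(x,H))$ lie in $[\min\beta^2,\,m_2\max\beta^2]$. They split into $O(\Lambda+L)=O(L\Lambda)$ classes in which they differ by at most a factor $4$, and Lemma A.3(b) applies to each class. This proves the claim. At $H=1$ the covering bound holds without heaviness, because $x\to x'$ is then automatic.

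*Levels.* Put
$$\tau=8\delta^{-2/(D+2)},\qquad H_k=\min\{1,2^k\tau h\},\qquad t_k=H_k/h.$$
The *level* of a used tile $B$ is the least $k\ge0$ such that $x_B$ is $H_k$-heavy or $H_k=1$. Cover the chosen pairs of level $k$ by $O(L\nu(H_k))$ boxes as in the claim. Assign each tile of that level to one box containing its chosen pair.

By Lemma A.4, there are $O(L\nu(H_0)t_0^{D-1})$ tiles of level zero. We have $1/h\le100R$ and $t_0\le100\min\{R,\delta^{-2/(D+2)}\}$, so
$$\nu(H_0)t_0^{D-1}=\min\big\{h^{-D/2}t_0^{(D-2)/2},\ h^{-(D-2)/2}t_0^{D/2}\Lambda\big\}\lesssim\Psi_2. \tag{A.8}$$
We keep these tiles, at total rank $O(L^C\Psi_2)$.

If other tiles exist, then $H_0<1$ and $t_0=\tau$. Consider a box center $x$ of level $k\ge1$. By (A.3), every tile assigned to it lies entirely in
$$\mathcal B\big(x,\max\{H_k/2,8h\}\big)\subseteq\mathcal B(x,H_{k-1}).$$
The center is not $H_{k-1}$-heavy. Summing over its assigned tiles, Cauchy–Schwarz and the overlap bound of Lemma A.4 give
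$$\sum_B\sqrt{a(U_B)b(V_B)}\lesssim t_k^{(D-2)/2}\sqrt{a(U(x,H_{k-1}))\,b(V(x,H_{k-1}))}\le\frac{t_k^{(D-2)/2}}{\rho H_{k-1}}.$$
By (A.7), these tiles have total nuclear norm $O(L^Dt_k^{(D-4)/2})$.

Now $\nu(H_k)\le\nu(H_0)(\tau/t_k)^{(D-2)/2}$, and $t_k$ doubles at each step except possibly the last. The tiles of all positive levels thus have total nuclear norm at most
$$CL^{D+1}\nu(H_0)\,\tau^{(D-2)/2}\sum_k t_k^{-1}\ \lesssim\ L^{D+1}\nu(H_0)\tau^{D-1}\cdot\tau^{-(D+2)/2}\ \lesssim\ L^{D+1}\Psi_2\,\delta,$$
where the sum runs over the levels that occur and the last step uses (A.8). The sum of their matrices has at most $O(L^{D+1}\Psi_2\delta/\delta')=O(L^{D+4}\Psi_2)$ singular values above $\delta'$. Truncating its singular value decomposition completes the proof. ∎

## Appendix B. Main Results

**Theorem B.1** (Lovett and Meka [11, Theorem 4]). *Let $v_1,\dots,v_r\in\mathbb R^m$ and $c_1,\dots,c_r\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$, and let $0<\delta<0.1$. A randomized algorithm, running in time polynomial in $r$, $m$ and $1/\delta$, finds with probability at least $0.1$ a vector $x\in[-1,1]^m$ such that $|v_j\cdot x|\le c_j|v_j|$ for all $j$, and $|x_n|\ge1-\delta$ for at least $m/2$ indices.*

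The conclusion can be checked, so we repeat the algorithm until it succeeds.

**Lemma B.2.** *Let $A(\theta,n)=w_nf(\theta\cdot z_n)/F(\theta)$ be a $P\times m$ matrix with $\theta\in\mathbb B_R$, $z_n\in\mathbb B_1$ and positive weights satisfying $\max w/\min w\le e^\Lambda$, where $\Lambda\ge1$. Let $0<\delta<0.1$, $q=\lfloor\log_2P\rfloor+1$ and $L=\ln(RPm/\delta)$. Suppose that $m\ge CqL^C\Psi(R,\delta,\Lambda)$. Then in expected polynomial time one can find $x\in[-1,1]^m$ with $\|Ax\|_\infty\lesssim q\delta$ and with $1+x_n\le\delta$ for at least $m/4$ indices.*

*Proof.* Put $k=\lfloor m/(64q)\rfloor$. By hypothesis, $k\ge m/(128q)$ and $k$ exceeds the rank bound in Lemma 3.1.

Consider any $p$ rows of $A$. Each row sums to $1$, so fewer than $k$ columns have sum greater than $p/k$ over these rows. Delete those columns to obtain $A'$. The Schur test gives $\|A'\|\le\sqrt{p/k}$. Lemma 3.1, applied to $\sqrt{k/p}\,A'$, shows that every singular value of $A'$ after the $k$th is at most $\delta\sqrt{p/k}$.

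The squared distances from the rows of $A'$ to the span of its first $k$ right singular vectors therefore sum to at most $m\delta^2p/k\le128q\delta^2p$. Add the coordinate vectors of the deleted columns to this span. The result has dimension at most $2k$ and lies within $16\delta\sqrt q$ of at least half of the $p$ rows.

Start with all rows and repeat this step on those not yet approximated. After at most $q$ steps, the sum $W$ of the subspaces has dimension at most $m/32$, and every row of $A$ is within $16\delta\sqrt q$ of $W$.

Apply Theorem B.1 with threshold $0$ for a basis of $W$, and threshold $4\sqrt{\ln(32P)}$ for the projection of each row onto $W^\perp$. The required sum is at most $m/32+1/32\le m/16$. The resulting $x$ is orthogonal to $W$, so $\|Ax\|_\infty\lesssim q\delta$. One of $x$ and $-x$ has at least $m/4$ coordinates that are at most $-1+\delta$. ∎

*Proof of Theorem 3.2.* Put $L_0=\ln(R/\varepsilon)$. Step 1 leaves $O((R/\varepsilon)^D)$ points with weights in $[1,N]$. Each round removes at least a quarter of the points, so there are $O(L_0)$ rounds.

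In each round, a surviving weight is multiplied by a number in $[\delta,2]$. The weight ratio is therefore always at most $e^\Lambda$ with $\Lambda=\ln N+O(L_0^2)$. The definition of $\Psi$ gives
$$\Psi(R,\delta,\Lambda)\lesssim L_0^4\,\Psi(R,\varepsilon,\ln N).$$
Both $q$ and $L$ in Lemma B.2 are $O(L_0)$. Thus the lemma applies in every round if the constant in step 3 is large enough. For arbitrary input weights, use instead $\Psi(R,\delta,\Lambda)\le\Psi(R,\delta,R)\lesssim L_0^2\Psi(R,\varepsilon,R)$.

On $\Theta_0$, one reweighting changes the loss by a relative amount $O(L_0\delta)$. The deletions change it by a further relative amount at most $\delta$. If $c$ is small, all rounds together change the loss on $\Theta_0$ by a factor in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$.

By (A.1), step 1 changes the logarithm of the loss by at most $\varepsilon/20$. Moving $\theta$ to its nearest net point changes the logarithm of any positively weighted loss by at most $\varepsilon/20$. The final and original losses thus have ratio in $[e^{-2\varepsilon/5},e^{2\varepsilon/5}]\subset[1-\varepsilon,1+\varepsilon]$ throughout $\mathbb B_R$.

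Reading the data takes $O(N)$ operations. All remaining work is polynomial in $(R/\varepsilon)^D$ in expectation. ∎

## Appendix C. Coreset Size Lower Bounds

For weighted points $(z_j,w_j)$, let $\gamma_j\in\mathbb R$ be the total coreset weight on the copies of $z_j$, and put $c_j=\gamma_j/w_j-1$. An omitted point has $c_j=-1$, and (2.1) reads
$$\Big|\sum_jc_jw_jf(\theta\cdot z_j)\Big|\le\varepsilon F(\theta). \tag{C.1}$$

**Lemma C.1.** *Suppose that for each $i$ some $\theta_i\in\mathbb B_R$ satisfies $\sum_{j\ne i}w_jf(\theta_i\cdot z_j)\le w_if(\theta_i\cdot z_i)/10$. Then every $\frac12$-coreset retains all points.*

*Proof.* Choose $i$ to maximize $|c_i|$. At $\theta_i$, (C.1) gives $\frac9{10}|c_i|\le\frac12\cdot\frac{11}{10}$. Hence $|c_j|<1$ for all $j$. ∎

*Proof of Proposition 3.4.* Let $A$ be a large constant such that $e^A$ is an integer. For $p\in\{0,\dots,P-1\}^{D-1}$ and $q\in\{0,\dots,Q-1\}$, define
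$$z_{p,q}=\frac1{C_1}\Big(\frac pP,\ \frac{2Qq-|p|^2-(D+1)P^2}{P^2}\Big),\qquad \theta_{p,q}=C_1A\Big(1+\frac qQ\Big)(2Pp,\ P^2).$$
For a suitable constant $C_1$, all points lie in $\mathbb B_1$. The parameters have norm $O(P^2)$, so they lie in $\mathbb B_R$.

Let $\psi(q)=2Qq+q^2$, and give $z_{p,q}$ the integer weight $w_q=e^{A(\psi(Q-1)-\psi(q))}\le e^{5A(Q-1)^2}$. We have
$$\theta_{p,q}\cdot z_{p',q'}=A(1+q/Q)\big(|p|^2-|p'-p|^2+2Qq'-(D+1)P^2\big)\le0.$$
By (A.1),
$$\frac{w_{q'}f(\theta_{p,q}\cdot z_{p',q'})}{w_qf(\theta_{p,q}\cdot z_{p,q})}\le2\exp\big(-A(1+q/Q)|p'-p|^2-A(q'-q)^2\big).$$
For large $A$, the sum over $(p',q')\ne(p,q)$ is at most $1/10$. Lemma C.1 then applies to every subset. ∎

**Lemma C.2.** *There is a constant $\kappa>0$ such that the following holds for all large $t$. Let $G=\kappa\mathbb Z^{D-1}\cap[-t,t]^{D-1}$, and write $y=(y',y'')\in\mathbb R^{D-2}\times\mathbb R$. For every $\mathbf c=(c_y)\in\mathbb R^G$, there are $a\in[0,1/2]^{D-2}$ and $|b|\le(D+1)t$ with*
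$$\Big|\sum_yc_yf(a\cdot y'+y''-b)\Big|\gtrsim t^{-1/2}|\mathbf c|.$$

*Proof.* The function $g(s)=f(s+1)-2f(s)+f(s-1)$ is positive, even and $O(e^{-|s|})$. Its Fourier transform is therefore bounded away from zero on some interval $[0,2\omega_0]$. Take $\kappa=4\pi/\omega_0$, and put $\Phi(a,b)=\sum_yc_yg(a\cdot y'+y''-b)$. Plancherel's theorem in $b$ gives
$$\iint\Phi(a,b)^2\,db\,da\gtrsim\int_{\omega_0}^{3\omega_0/2}\!\!\int\Big|\sum_yc_ye^{-i\omega(a\cdot y'+y'')}\Big|^2da\,d\omega.$$
When $D=2$, the integration in $a$ is absent.

The substitution $\xi=(\omega a,\omega)$ has Jacobian $\asymp1$, and its range contains a cube of side $\omega_0/2$. The functions $e^{-i\xi\cdot y}$, $y\in G$, are orthogonal on this cube. So the integral is $\gtrsim|\mathbf c|^2$.

Since $|a\cdot y'+y''|\le(D-1)t$, the region $|b|>Dt$ contributes $O(|G|e^{-2t}|\mathbf c|^2)$, which is negligible for large $t$. Hence $|\Phi(a,b)|\gtrsim t^{-1/2}|\mathbf c|$ at some point with $|b|\le Dt$. One of $b-1$, $b$ and $b+1$ proves the claim. ∎

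*Proof of Proposition 3.5.* Take $G$ from Lemma C.2, and put $n=|G|$, $A=16D$ and $W=t^{D+1}$. Index the groups by $p\in\{0,\dots,P-1\}^{D-2}$ and $q\in\{0,\dots,Q-1\}$. For each $y\in G$, group $(p,q)$ contains the point
$$z_{p,q,y}=\frac1{C_1}\Big(\frac{x'}P,\frac{x''}{P^2},1\Big),\qquad x'=p+\frac{y'}{At},\qquad x''=q+|p|^2-2p\cdot x'+\frac{y''}{At},$$
with weight $w_q=W^{Q-1-q}$. For $a,b$ in the ranges of Lemma C.2, set
$$\theta=C_1At\Big(P(2p+a),\ P^2,\ -|p|^2-q-a\cdot p-\frac b{At}\Big).$$
For a suitable constant $C_1$, the points lie in $\mathbb B_1$. Also $|\theta|=O(tP^2)$, so $\theta\in\mathbb B_R$. Expansion gives
$$\theta\cdot z_{p+\Delta,\,q+k,\,y}=At\big(k-|\Delta|^2+a\cdot\Delta\big)+(a-2\Delta)\cdot y'+y''-b.$$
On group $(p,q)$, this equals $a\cdot y'+y''-b$, which has absolute value at most $2Dt$. Integer vectors satisfy $\|\Delta\|_1\le|\Delta|^2$, so in general it is at most $At(k-|\Delta|^2/4+1/8)$.

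We claim that the other groups have little influence at $\theta$:
$$\Sigma:=\sum_{(\Delta,k)\ne(0,0)}W^{-k}f\big(At(k-|\Delta|^2/4+1/8)\big)\lesssim t^{-D}.$$
For $k\le0$, the argument of $f$ is at most $-At(|k|/2+|\Delta|^2/8)$. Since $W\le e^{At/4}$, these terms sum to $O(e^{-t})$. For $k\ge1$, there are $O(k^{(D-2)/2})$ vectors with $|\Delta|^2\le8(k+1)$, and for each the value of $f$ is $O(tk)$. For every other $\Delta$, the value is at most $e^{-At|\Delta|^2/8}$. The terms with $k\ge1$ thus sum to $O(t\sum_{k\ge1}k^{D/2}W^{-k})=O(t/W)$, which proves the claim.

Now take an $\varepsilon$-coreset of any union of groups. Choose the group $(p,q)$ whose coefficient vector $\mathbf c\in\mathbb R^G$ in (C.1) has the largest norm, and choose $a,b$ for it by Lemma C.2. Every group has coefficients of $\ell_1$ norm at most $\sqrt n|\mathbf c|$. For large $t$, the left side of (C.1) is therefore at least
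$$w_q|\mathbf c|\big(C^{-1}t^{-1/2}-\sqrt n\,\Sigma\big)\gtrsim w_qt^{-1/2}|\mathbf c|.$$
On the other hand, $F(\theta)\le w_qn(1+2Dt+\Sigma)\lesssim w_qnt$. It follows that
$$|\mathbf c|^2/n\lesssim\varepsilon^2t^3n\asymp\varepsilon^2t^{D+2}.$$
The upper bound on $t$ gives $|\mathbf c|^2\le n/2$. By the choice of $(p,q)$, no group loses more than half of its points. ∎

*Proof of Theorem 3.6.* Every coreset of a nonempty dataset is nonempty, so we may assume that $R$ and $N$ exceed any fixed constant. Both constructions then have at most $R^{D+1}$ distinct points. If $T$ is bounded by a constant, then $\Psi_2\lesssim\Psi_1$, and only Proposition 3.4 is needed. Otherwise we also use Proposition 3.5, with $t=\lfloor cT\rfloor$ and $P=\lfloor\sqrt{cR/t}\rfloor$.

Suppose first that $N\ge R^{2D+2}$. Weights at most $\sqrt N$ then give datasets with at most $N$ observations. In Proposition 3.4, take $P=\lfloor c\sqrt R\rfloor$ and $Q=\min\{P,1+\lfloor c\sqrt{\ln N}\rfloor\}$. This gives $M_D\gtrsim\Psi_1$. In Proposition 3.5, take $Q=\min\{P^2,1+\lfloor c\ln N/\ln t\rfloor\}$. This gives
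$$M_D\gtrsim R^{(D-2)/2}T^{D/2}\min\{R/T,\ \ln N/\ln t\}\gtrsim\Psi_2/\ln R.$$
If $N\ge e^R$, then we are in this case and $\ln N/\ln t\ge R/T$, so no logarithm is lost.

Suppose next that $N<R^{2D+2}$. Then $\Psi(R,\varepsilon,\ln N)\lesssim\Psi(R,\varepsilon,1)\ln R$. Take $Q=1$ in both constructions, so that all weights equal one, and use as many points or groups as $N$ permits. If a single group has more than $N$ points, first reduce $t$ until it has between $cN$ and $N$ points. This gives $M_D\gtrsim\min\{N,\Psi(R,\varepsilon,1)\}$. ∎

## Appendix D. Bounds in High Dimensions

*Proof of Proposition 3.8.* The upper bound uses sensitivity sampling [16]. Let $\theta_n\in\mathbb B_R$ maximize $f(\theta\cdot z_n)/F(\theta)$, call the maximum $\sigma_n$, and put $s_n=\theta_n\cdot z_n$. Partition the indices into $O(R^2)$ classes in which $F(\theta_n)$ varies by at most a factor $2$ and $s_n$ varies by at most $1$.

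Fix a class $G$, let bars denote averages over $G$, and put $r=\bar\theta\cdot\bar z$. By convexity, the average of $F(\theta_n)$ over $G$ is at least $|G|f(r)$. Hence $\sum_{n\in G}\sigma_n\le2e\,f(\bar s)/f(r)$.

The average of $|z_n-2\bar z|^2$ equals that of $|z_n|^2$. By Cauchy–Schwarz,
$$\bar s-2r=\frac1{|G|}\sum_{n\in G}\theta_n\cdot(z_n-2\bar z)\le R.$$
Since $\bar s\le R$ and $f(s)e^{-s/2}$ is bounded, (A.1) gives
$$f(\bar s)/f(r)\le2f(\bar s)e^{(R-\bar s)/2}=O(e^{R/2}).$$
Thus $\mathfrak S:=\sum_n\sigma_n=O(R^2e^{R/2})$.

Sample indices independently with probabilities $\sigma_n/\mathfrak S$ and use inverse probability weights. For fixed $\theta$, each sample estimates $F(\theta)$ without bias and lies in $[0,\mathfrak SF(\theta)]$. Apply the Chernoff bound, with a union bound over an $(\varepsilon/20)$-net of size $(CR/\varepsilon)^D$. With positive probability, $O(\mathfrak SD\varepsilon^{-2}\ln(R/\varepsilon))$ samples give relative error $\varepsilon/4$ on the net. By (A.1), the error is then at most $\varepsilon$ on $\mathbb B_R$.

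The lower bound adapts the nearly orthogonal configuration of [8]. Let $m=\lceil e^{R/2}/25\rceil$. Two random sign vectors in $\mathbb R^{D-1}$, scaled to unit length, have inner product above $1/R$ with probability at most $e^{-(D-1)/(2R^2)}$. For $D\ge5R^3$, a union bound gives unit vectors $v_1,\dots,v_m$ with pairwise inner products at most $1/R$. Set
$$z_i=(v_i,1)/\sqrt2,\qquad\theta_i=R(v_i,-1)/\sqrt2.$$
At $\theta_i$, point $i$ has loss $\ln2$. The other points have total loss at most $(m-1)e^{(1-R)/2}\le\sqrt e/25<(\ln2)/10$. By Lemma C.1, all $m$ points are needed. ∎
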